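# Cancellation and short paths in multicommodity flow bounds for Markov chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinclair bounded the relaxation time of a reversible Markov chain by the length-weighted congestion $\overline\rho$ of a multicommodity flow. We give a bound in which flows from different sources may cancel. For every flow it is at most $2\overline\rho$. If the chain has $N$ states and at least $2N-2$ edges, and paths may revisit states, then its minimum over flows equals the relaxation time. For every ergodic reversible chain, simple paths bring it down to at most $3\tau$, where $\tau$ is the mixing time.

We also sharpen Sinclair's converse theorem. Every ergodic reversible chain has a flow of congestion at most $8\tau$ along simple paths of length $O(\sqrt{\tau L})$, where $L=\ln(1/\pi_{\min})$. This gives $\overline\rho=O(\tau^{3/2}L^{1/2})$, compared with his $O(\tau^2)$. These orders are attained by lazy random walks on graphs of maximum degree three.

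## 1 Summary

A standard way to show that a reversible Markov chain mixes quickly is to route $\pi(x)\pi(y)$ units of flow between each pair of states $x,y$, where $\pi$ is the stationary distribution. Building on Diaconis and Stroock [7], Sinclair [17, Theorems 5 and 5′] proved that the relaxation time satisfies $t_{\rm rel}\le\overline\rho\le\rho\ell$. Here $\rho$ is the congestion of the flow, $\ell$ is the length of its longest path, and $\overline\rho$ is the congestion when each path is weighted by its length. Conversely [17, Theorem 8], an ergodic reversible chain with mixing time $\tau$ has a flow with $\rho\le16\tau$ and $\ell\le2\tau$. The bound guaranteed by this flow is only $O(\tau^2)$.

Kahale [13] reduced the loss by assigning lengths to the edges. On $N$ states, the best flow and lengths give $O(t_{\rm rel}\log^2N)$, and this is tight. Guattery, Leighton and Miller [9] developed a related path resistance method. Recent refinements combine flows with local-to-global arguments [5], or average over a routing so that path length is replaced by an energy [6].

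In Section 2 we merge the paths leaving each state into one signed current, and measure the overlaps between these currents. A weighted row sum $\sigma$ of the overlaps bounds $t_{\rm rel}$. It is at most twice the bound of Sinclair or Kahale for the same flow. The closest precedent is due to Guattery and Miller [10], who observed that signs matter, and that the largest eigenvalue of a Gram matrix of electrical currents determines the spectral gap exactly. Our criterion requires row sums in place of an eigenvalue computation.

Section 3 treats two chains with known spectra. For the Gibbs sampler of a product measure, the usual canonical paths now give the exact gap. For Sinclair's Bernoulli–Laplace example, his own flow gives $O(k\log k)$ in place of about $k^2/4$, the true value being $k/2$.

Section 4 asks what the best flow can achieve. If the graph of the chain has at least $2N-2$ edges and paths may revisit states, then

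$$\min_f\sigma(f)=t_{\rm rel}.$$

For any ergodic reversible chain, simple paths achieve $\sigma\le3\tau$. We then return to the classical measures. With $L=\ln(1/\pi_{\min})$, every ergodic reversible chain has a single flow along simple paths with

$$\rho\le8\tau,\qquad \ell=O(\sqrt{\tau L}),\qquad \kappa=O(\tau L),$$

where $\kappa$ is the largest sum of edge congestions along a path. The first two estimates improve Sinclair's $\overline\rho=O(\tau^2)$ to $O(\tau^{3/2}L^{1/2})$ whenever $L=o(\tau)$. Since $\kappa$ dominates one of Kahale's bounds, the third strengthens his guarantee for lazy chains with $L=O(\log N)$, replacing $t_{\rm rel}\log^2N$ by $\tau\log N$. One family of bounded-degree graphs shows that the orders of $\rho$, $\ell$, $\overline\rho$ and $\kappa$ are all best possible.

## 2 Bounds on the relaxation time

Throughout, $P$ is an irreducible chain on a set $X$ of $N\ge2$ states, reversible with respect to $\pi$. Thus $Q(u,v)=\pi(u)P(u,v)$ is symmetric. The graph $G$ joins distinct states $u,v$ when $Q(u,v)>0$, so loops are not counted as edges. Unless stated otherwise, $e=(u,v)$ ranges over oriented edges, and $\bar e=(v,u)$.

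The eigenvalues of $P$ are $1=\lambda_0>\lambda_1\ge\dots\ge\lambda_{N-1}$. We put

$$t_{\rm rel}=(1-\lambda_1)^{-1},\qquad L=\ln\frac1{\min_x\pi(x)}\ge\ln N.$$

Writing $\|\cdot\|$ for total variation distance, let

$$\Delta(s)=\max_x\|P^s(x,\cdot)-\pi\|,\qquad \overline\Delta(s)=\max_{x,y}\|P^s(x,\cdot)-P^s(y,\cdot)\|.$$

For an ergodic chain, $\tau$ is the least $s$ with $\Delta(s)\le1/4$. A chain is *lazy* if $P(x,x)\ge1/2$ for all $x$.

**Proposition 1** *(i) For an ergodic chain, $\sum_{s\ge0}\overline\Delta(s)\le2\tau$ and $\sum_{s\ge0}\Delta(s)\le3\tau/2$.*

*(ii) For a lazy reversible chain, $\tau\le\lceil t_{\rm rel}(L+\ln4)\rceil$.* □

Part (i) follows from the standard inequalities $\overline\Delta(s)\le2^{-\lfloor s/\tau\rfloor}$ and $\Delta(\tau+s)\le\frac14\overline\Delta(s)$. For these and part (ii), see [15, Chapters 4 and 12].

A *flow* $f$ gives nonnegative weights to finitely many directed paths with distinct endpoints, so that the paths from $x$ to $y$ have total weight $\pi(x)\pi(y)$. Paths may revisit states, and the notations $e\in p$ and $p\ni e$ count multiplicity. A flow is *simple* if it uses only simple paths, as in [17]. Set $f(e)=\sum_{p\ni e}f(p)$ and

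$$\rho(f)=\max_e\frac{f(e)}{Q(e)},\qquad \ell(f)=\max_{f(p)>0}|p|,\qquad \kappa(f)=\max_{f(p)>0}\sum_{e\in p}\frac{f(e)}{Q(e)}.$$

Given positive edge lengths $w$, write $w(p)=\sum_{e\in p}w(e)$ and

$$\overline\rho_w(f)=\max_e\frac1{Q(e)w(e)}\sum_{p\ni e}f(p)w(p).$$

Sinclair's $\overline\rho$ is the case $w\equiv1$.

**Theorem 2** ([17, 13]) *For any flow and any positive lengths, $t_{\rm rel}\le\overline\rho_w(f)$.* □

Taking $w(e)=f(e)/Q(e)$ on the edges used by $f$ gives the path resistance bound (compare [9, 13])

$$t_{\rm rel}\le\overline\rho_w(f)\le\kappa(f)\le\rho(f)\ell(f).\tag{1}$$

The proof of Theorem 2 handles each pair of states separately. It finds numbers $\beta_{xy}(e)\ge0$ such that

$$(\psi(x)-\psi(y))^2\le\sum_{e=(u,v)}\beta_{xy}(e)(\psi(u)-\psi(v))^2\qquad\text{for all }\psi:X\to\mathbb R.\tag{2}$$

The variational formula for $\lambda_1$ then gives

$$t_{\rm rel}\le B:=\max_e\frac1{Q(e)}\sum_{x\ne y}\pi(x)\pi(y)\beta_{xy}(e).$$

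Call any such $B$ a *pairwise bound*. To obtain $B=\overline\rho_w(f)$, apply Cauchy–Schwarz with weights $w$ along each path from $x$ to $y$, and average over the paths. All pairwise bounds meet the following familiar obstruction, in which $d$ is distance in $G$.

**Proposition 3** *Every pairwise bound satisfies $B\ge\sum_{x,y}\pi(x)\pi(y)d(x,y)^2$.*

**Proof:** Taking $\psi=d(x,\cdot)$ in (2) gives $\sum_e\beta_{xy}(e)\ge d(x,y)^2$. Average over $x,y$ and use $\sum_eQ(e)\le1$. □

To avoid this obstruction we keep track of direction. A *current* is a real function $\theta$ on oriented edges with $\theta(\bar e)=-\theta(e)$. Define

$$\operatorname{div}\theta(u)=\sum_v\theta(u,v),\qquad \langle\theta,\theta'\rangle=\frac12\sum_e\frac{\theta(e)\theta'(e)}{Q(e)}.$$

A function $\psi$ on $X$ determines the *gradient* current $\nabla\psi(u,v)=Q(u,v)(\psi(u)-\psi(v))$. Direct expansion gives

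$$\langle\theta,\nabla\psi\rangle=\sum_u\psi(u)\operatorname{div}\theta(u),\qquad \operatorname{div}\nabla\psi(u)=\pi(u)\,(I-P)\psi(u).\tag{3}$$

For a path $p$, let $\chi_p(e)$ be its number of traversals of $e$ minus its number of traversals of $\bar e$. A flow $f$ gives each state a current

$$\theta_x=\frac1{\pi(x)}\sum_{p\text{ starting at }x}f(p)\chi_p,\qquad \operatorname{div}\theta_x=\mathbf 1_x-\pi.$$

The *overlap* of $x$ and $y$ is $M(x,y)=\langle\theta_x,\theta_y\rangle$. An edge on which the two currents run in opposite directions contributes negatively. Our measure of the flow is

$$\sigma(f)=\inf_{a,b}\ \max_x\ \frac1{a(x)}\sum_y\pi(y)a(y)\,|M(x,y)+b|,\tag{4}$$

where $a$ ranges over positive functions on $X$ and $b$ over real numbers. The choice $a\equiv1$ suffices everywhere below except in Proposition 5.

**Theorem 4** *For any reversible chain and any flow $f$, we have $t_{\rm rel}\le\sigma(f)$. Equivalently,*

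$$\lambda_1\le1-\frac1{\sigma(f)}.$$

**Proof:** We combine Thomson's principle with the Schur test. Let $P\psi=\lambda_1\psi$, with $\sum_x\pi(x)\psi(x)=0$ and $\sum_x\pi(x)\psi(x)^2=1$. The current $\theta=\sum_x\pi(x)\psi(x)\theta_x$ has divergence $\pi\psi$. By (3), $\langle\theta,\nabla\psi\rangle=1$ and $\langle\nabla\psi,\nabla\psi\rangle=1-\lambda_1$. Cauchy–Schwarz therefore gives $t_{\rm rel}\le\langle\theta,\theta\rangle$.

Since $\psi$ has mean zero, for any $a,b$ we have

$$\begin{aligned}\langle\theta,\theta\rangle&=\sum_{x,y}\pi(x)\pi(y)\psi(x)\psi(y)\,(M(x,y)+b)\\&\le\frac12\sum_{x,y}\pi(x)\pi(y)\,|M(x,y)+b|\left(\psi(x)^2\frac{a(y)}{a(x)}+\psi(y)^2\frac{a(x)}{a(y)}\right).\end{aligned}$$

By symmetry of $M$, this is the average of the row sums in (4) with weights $\pi(x)\psi(x)^2$. □

Theorem 4 contains Theorem 2, up to a factor of two.

**Proposition 5** *For any flow and any positive lengths, $\sigma(f)\le2\overline\rho_w(f)$.*

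**Proof:** Take $b=0$. By the Collatz–Wielandt formula, the infimum over $a$ is the Perron root of the nonnegative matrix $(|M(x,y)|\pi(y))$. This matrix is self-adjoint in $L^2(\pi)$, so its Perron root equals

$$S=\sum_{x,y}\pi(x)\pi(y)\phi(x)\phi(y)|M(x,y)|$$

for some $\phi\ge0$ with $\sum_x\pi(x)\phi(x)^2=1$.

Let $x_p$ be the first state of $p$, and put $F(e)=\sum_{p\ni e}f(p)\phi(x_p)$. Then $\sum_x\pi(x)\phi(x)|\theta_x(e)|\le F(e)+F(\bar e)$, so

$$S\le\frac12\sum_e\frac{(F(e)+F(\bar e))^2}{Q(e)}\le2\sum_e\frac{F(e)^2}{Q(e)}.$$

Cauchy–Schwarz and the definition of $\overline\rho_w$ give

$$F(e)^2\le\overline\rho_w(f)\,Q(e)w(e)\sum_{p\ni e}\frac{f(p)\phi(x_p)^2}{w(p)}.$$

Hence $S\le2\overline\rho_w(f)\sum_pf(p)\phi(x_p)^2\le2\overline\rho_w(f)$. □

## 3 Applications

The spectra of the following chains are known. They show that cancellation occurs in standard flows, can be calculated directly, and beats every pairwise bound.

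**(i) Product measures**

Let $\pi=\pi_1\times\dots\times\pi_n$, where each factor has at least two points. A step of the chain picks a uniform coordinate $i$ and resamples it from $\pi_i$. The canonical path from $x$ to $y$ corrects the coordinates in increasing order.

Consider an edge $e$ that changes coordinate $i$ from $s$ to $t$, the other coordinates being $z_{<i}$ and $z_{>i}$. Using $\pi$ also for marginals, we have

$$Q(e)=\frac1n\pi(z_{<i})\pi(z_{>i})\pi_i(s)\pi_i(t),$$

$$\theta_x(e)=\pi(z_{<i})\,\mathbf 1[z_{>i}=x_{>i}]\,\big(\mathbf 1[x_i=s]\pi_i(t)-\mathbf 1[x_i=t]\pi_i(s)\big).$$

Put $\delta_j=\mathbf 1[x_j=y_j]/\pi_j(x_j)$. The edges in direction $i$ contribute $n(\delta_i-1)\prod_{j>i}\delta_j$ to $M(x,y)$. These contributions telescope, leaving

$$M(x,y)=n\left(\frac{\mathbf 1[x=y]}{\pi(x)}-1\right).$$

With $b=n$ we get $\sigma\le n$. This is the exact relaxation time, and the resulting inequality is that of Efron and Stein. On the uniform cube $\{0,1\}^n$, every pairwise bound is at least $n^2/4$ by Proposition 3.

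**(ii) The Bernoulli–Laplace model**

The states are the $k$-subsets of a $2k$-set, and a step exchanges a uniform member with a uniform non-member. For simplicity let $k=2h$ be even. Sinclair [17, Section 4] divides each demand equally among shortest paths and obtains $\overline\rho\le k^3/(4k-2)$, whereas $t_{\rm rel}=k/2$. The mean distance between states is $k/2$, so no pairwise bound is below $k^2/4$. We apply Theorem 4 to his flow.

Fix $x$. Let $\pi_j$ be the measure of the sphere of radius $j$ about $x$, and let $Q_j$ be the total capacity from that sphere to the next. The current $\theta_x$ vanishes within spheres. By symmetry it spreads the amount $\pi_{>j}=\sum_{i>j}\pi_i$ evenly over the edges from sphere $j$ to sphere $j+1$. Thus $\theta_x$ is the gradient of $V(d(x,\cdot))$, where

$$V(j)-V(j+1)=\pi_{>j}/Q_j\le1/Q_j.$$

By (3), $M(x,y)$ differs from $V(d(x,y))$ by a constant. A suitable $b$ therefore gives

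$$\sigma\le\sum_i\pi_i|V(i)-V(h)|\le\sum_{j=0}^{h-1}\frac{\pi_{\le j}}{Q_j}+\sum_{j=h}^{k-1}\frac{\pi_{>j}}{Q_j}.$$

From sphere $i$ the chain moves outwards with probability $(k-i)^2/k^2$ and inwards with probability $i^2/k^2$. Hence $Q_i-Q_{i-1}=\pi_i(1-i/h)$, with $Q_{-1}=Q_k=0$. Summing from either end shows that

$$Q_j\ge\pi_{\le j}\frac{h-j}h\quad(j<h),\qquad Q_j\ge\pi_{>j}\frac{j+1-h}h\quad(j\ge h).$$

It follows that $\sigma\le2h\sum_{i=1}^h1/i\le k(1+\ln k)$. The loss has fallen from order $k$ to order $\log k$ with no change of flow.

## 4 Optimal flows

We construct flows by first choosing currents. The next lemma turns currents into paths. It is the standard flow decomposition theorem [1, Chapter 3], applied to $\theta^+=\max(\theta,0)$.

**Lemma 6** *Suppose $\operatorname{div}\theta=\mathbf 1_x-\nu$, where $\nu$ is a probability distribution. There is a probability distribution $\gamma$ on simple paths from $x$, including the path of length zero, whose endpoint has law $\nu$, such that*

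$$\theta^+(e)-\sum_{p\ni e}\gamma(p)$$

*is a nonnegative combination of indicators of directed cycles. If $\theta$ is a gradient, this difference is zero.* □

The last assertion holds because a function cannot decrease strictly around a cycle.

**Theorem 7** *(i) Every ergodic reversible chain has a simple flow with $\sigma(f)\le3\tau$.*

*(ii) Every reversible chain whose graph has at least $2N-2$ undirected edges has a flow, not necessarily simple, with $\sigma(f)=t_{\rm rel}$.*

**Proof:** Let $\psi_0\equiv1,\psi_1,\dots,\psi_{N-1}$ be eigenfunctions of $P$, orthonormal in $L^2(\pi)$. Completeness gives

$$\sum_{i\ge1}\psi_i(x)\psi_i(y)=\frac{\mathbf 1[x=y]}{\pi(x)}-1.\tag{5}$$

Define $z_x=\sum_{i\ge1}(1-\lambda_i)^{-1}\psi_i(x)\psi_i$. By (3) and (5),

$$\operatorname{div}\nabla z_x=\mathbf 1_x-\pi,\qquad \langle\nabla z_x,\nabla z_y\rangle=z_x(y).$$

For (i), decompose $\nabla z_x$ into a path distribution $\gamma_x$ by Lemma 6, and put $f(p)=\pi(x)\gamma_x(p)$ on nontrivial paths. This is a simple flow with $\theta_x=\nabla z_x$. By ergodicity,

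$$\pi(y)z_x(y)=\sum_{s\ge0}\big(P^s(x,y)-\pi(y)\big).$$

Taking $a\equiv1$ and $b=0$ gives $\sigma(f)\le2\sum_s\Delta(s)\le3\tau$.

For (ii), we add circulations that make the off-diagonal overlaps constant. If $G$ has $m$ edges, the currents of divergence zero form a space of dimension $m-N+1\ge N-1$. Choose orthonormal $\xi_1,\dots,\xi_{N-1}$ in this space. By (3) they are orthogonal to all gradients. Put

$$\theta_x=\nabla z_x+\sum_{i\ge1}\Big(t_{\rm rel}-\frac1{1-\lambda_i}\Big)^{1/2}\psi_i(x)\,\xi_i.$$

Then $\operatorname{div}\theta_x=\mathbf 1_x-\pi$, and

$$\langle\theta_x,\theta_y\rangle=t_{\rm rel}\sum_{i\ge1}\psi_i(x)\psi_i(y)=t_{\rm rel}\left(\frac{\mathbf 1[x=y]}{\pi(x)}-1\right).$$

With $a\equiv1$ and $b=t_{\rm rel}$, every row sum in (4) equals $t_{\rm rel}$.

It remains to realise these currents by a flow. Decompose $\theta_x$ by Lemma 6, and fix a nontrivial path $p$ of positive weight. Suppose a cycle $C$ has coefficient $\varepsilon>0$, and choose an integer $j$ such that $\varepsilon/j$ is less than the weight of $p$. Let $p'$ go from $x$ to $C$, circle $C$ exactly $j$ times, retrace its route to $x$, and then follow $p$. Since $\chi_{p'}=\chi_p+j\chi_C$, moving weight $\varepsilon/j$ from $p$ to $p'$ absorbs the cycle without changing endpoints.

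Do this for each cycle in turn, and multiply the weights by $\pi(x)$. The resulting flow has $\sigma(f)\le t_{\rm rel}$, and Theorem 4 gives equality. □

**Remarks:** (a) On expanders of fixed degree at least four, part (ii) gives $\sigma=O(1)$, while every pairwise bound is $\Omega(\log^2N)$.

(b) The currents $\nabla z_x$ are the electrical currents used in [10], and the relation between $z_x$ and $\tau$ is classical [2, Chapter 4]. The added circulations are what make a row-sum test exact.

(c) The flow in (ii) is built from the spectrum. It shows that the method is complete, but gives no way to find good flows for an unfamiliar chain. We do not know whether simple flows always achieve $O(t_{\rm rel})$. □

We now turn to the unsigned measures $\rho$, $\ell$ and $\kappa$. Sinclair routes flow along trajectories of the chain, which spend many steps undoing earlier progress. We route only their net current.

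Assume the chain is ergodic. Put $T=8\tau$ and

$$R=(I+T(I-P))^{-1}=\frac1{T+1}\sum_{s\ge0}\Big(\frac T{T+1}\Big)^sP^s.$$

This is a stochastic matrix with positive entries, reversible with respect to $\pi$. Write $R_x=R(x,\cdot)$ and

$$r_x(u)=\frac{R(x,u)}{\pi(u)}=\frac{R(u,x)}{\pi(x)},\qquad \eta_x=T\nabla r_x,\qquad c(u,v)=T\|R_u-R_v\|.$$

Since $r_x+T(I-P)r_x=\mathbf 1_x/\pi(x)$, equation (3) gives $\operatorname{div}\eta_x=\mathbf 1_x-R_x$. The total load of these currents on $e=(u,v)$ is

$$\sum_x\pi(x)\eta_x^+(e)=TQ(e)\sum_x\big(R(u,x)-R(v,x)\big)^+=Q(e)c(e).\tag{6}$$

The series for $R$ and Proposition 1 show that, for all states $u,v$,

$$c(u,v)\le\sum_{s\ge0}\overline\Delta(s)\le2\tau.\tag{7}$$

Two entropy estimates will control the paths. The first bounds their mean length under any symmetric edge weights.

**Lemma 8** *For every state $x$ and every symmetric $w:X\times X\to[0,\infty)$,*

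$$\sum_e\eta_x^+(e)w(e)\le\Big(\frac{TL}2\sum_{u,v}R(x,u)P(u,v)w(u,v)^2\Big)^{1/2}.$$

**Proof:** Write $r=r_x$, and for $e=(u,v)$ put $J(e)=(r(u)-r(v))(\ln r(u)-\ln r(v))$. Let $D(\cdot\,\|\,\cdot)\ge0$ denote relative entropy. By (3),

$$\frac T2\sum_eQ(e)J(e)=\langle\eta_x,\nabla\ln r\rangle=\ln r(x)-D(R_x\|\pi)\le L.$$

The logarithmic mean is at most the arithmetic mean, so $(r(u)-r(v))^2\le\frac12(r(u)+r(v))J(e)$. Cauchy–Schwarz now gives

$$\begin{aligned}\sum_e\eta_x^+(e)w(e)&=\frac T2\sum_eQ(e)|r(u)-r(v)|\,w(e)\\&\le\frac T2\Big(\frac{2L}T\Big)^{1/2}\Big(\sum_eQ(e)\frac{r(u)+r(v)}2w(e)^2\Big)^{1/2}.\end{aligned}$$

By symmetry, $\frac12(r(u)+r(v))$ may be replaced by $r(u)$ in the last sum. Finally, $Q(u,v)r(u)=R(x,u)P(u,v)$. □

The second estimate shows that $c$ has mean square $O(\tau\log N)$, although individual values may be of order $\tau$.

**Lemma 9** *For every state $x$,*

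$$\sum_{u,v}R(x,u)P(u,v)c(u,v)^2\le\frac T2\ln N.$$

**Proof:** Let $H(u)=-\sum_yR(u,y)\ln R(u,y)$ and $K(u)=\sum_vP(u,v)D(R_v\|R_u)$. The identity $(T+1)R=I+TPR$ gives

$$\begin{aligned}(T+1)H(u)&=-\ln R(u,u)-T\sum_vP(u,v)\sum_yR(v,y)\ln R(u,y)\\&\ge T\,(PH)(u)+TK(u).\end{aligned}$$

Thus $TK\le R^{-1}H$ pointwise. Applying the positive matrix $R$ yields $T\,(RK)(x)\le H(x)\le\ln N$.

Pinsker's inequality gives $c(u,v)^2\le\frac12T^2D(R_v\|R_u)$. The sum in the lemma is therefore at most $\frac12T^2(RK)(x)\le\frac12T\ln N$. □

**Theorem 10** *Every ergodic reversible chain has a simple flow $f$ with*

$$\rho(f)\le8\tau,\qquad \ell(f)\le\min\{64\sqrt{\tau L},\,256\tau\},\qquad \kappa(f)\le512\,\tau L.$$

*In particular, $\overline\rho(f)\le512\,\tau^{3/2}L^{1/2}$.*

**Proof:** By Lemma 6, the gradient $\eta_x$ decomposes into a distribution $\gamma_x$ on simple paths from $x$. The endpoint has law $R_x$, and $\sum_{p\ni e}\gamma_x(p)=\eta_x^+(e)$. Apply Lemma 8 first with $w\equiv1$, and then with $w=c$ using Lemma 9. Under $\gamma_x$ this gives

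$$\mathbb E|p|\le\sqrt{TL/2}=2\sqrt{\tau L},\qquad \mathbb E\,c(p)\le\frac T2\sqrt{L\ln N}\le4\tau L.\tag{8}$$

Also $\eta_x^+(u,v)\le TR(x,u)P(u,v)$, so $\mathbb E|p|\le T=8\tau$.

Call a path *good* if both $|p|$ and $c(p)$ are at most 16 times their means. By Markov's inequality, good paths have probability at least $7/8$. Let $\nu_x(z)$ be the total weight of the good paths from $x$ that end at $z$. By (7), $\|R_x-R_y\|\le1/4$, and hence

$$m_{xy}:=\sum_z\min\{\nu_x(z),\nu_y(z)\}\ge1-\frac14-\frac18-\frac18=\frac12.$$

Route the demand from $x$ to $y$ according to the following random path.

1. Choose $z$ with probability $\min\{\nu_x(z),\nu_y(z)\}/m_{xy}$.
2. Choose a good path $p$ from $x$ to $z$ with probability $\gamma_x(p)/\nu_x(z)$. Choose a good path $q$ from $y$ to $z$ in the same way.
3. Follow $p$ and then the reverse of $q$, and erase loops.

A given path $p$ is chosen with probability at most $2\gamma_x(p)$, and a given $q$ with probability at most $2\gamma_y(q)$. By (6),

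$$f(e)\le2\sum_x\pi(x)\eta_x^+(e)+2\sum_y\pi(y)\eta_y^+(\bar e)=4Q(e)c(e).\tag{9}$$

With (7), this proves $\rho(f)\le8\tau$. Each path used has length at most $32\min\{2\sqrt{\tau L},8\tau\}$, which is the bound on $\ell$. By (8) its $c$-length is at most $128\tau L$, so (9) gives $\kappa(f)\le512\tau L$. The last assertion follows from $\overline\rho\le\rho\ell$. □

**Remarks:** (a) By (1), Kahale's bound can be made $O(\tau L)$, with lengths equal to the congestions of the flow itself. For lazy chains with $L=O(\log N)$, Proposition 1(ii) shows that this implies his $O(t_{\rm rel}\log^2N)$. It is stronger when $\tau=o(t_{\rm rel}\log N)$. His estimate can be the better one when $L$ is much larger than $\log N$.

(b) Several ingredients have precedents. The congestion estimates (6) and (7) follow the pattern of Lawler and Narayanan's analysis of electrical routing [14]. Lengths of electrical flows between adjacent vertices are bounded in [8, 11]. Routing through a random intermediate state is due to Valiant and Brebner [18]. The scale $\sqrt{\tau L}$ comes from the Varopoulos–Carne bound [19, 4], which controls distance but not congestion. Related estimates for weighted distances follow from Markov type inequalities [16]. Lemma 9 is a resolvent form of the entropy increment argument in [3]. □

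Finally, we show that Theorem 10 is sharp. We use the existence of cubic expanders [12]: for some $\alpha>0$ and infinitely many $n$, there is a cubic graph $G_0$ on $n$ vertices such that

$$\sum_{\{s,t\}\in E(G_0)}(\psi(s)-\psi(t))^2\ge\alpha\sum_s\psi(s)^2\qquad\text{whenever }\sum_s\psi(s)=0.\tag{10}$$

**Theorem 11** *For infinitely many $n$, and every power of two $k$ with $2\le k\le n$, there is a graph of maximum degree three whose lazy random walk has $L=\Theta(\log n)$ and $\tau=\Theta(k^2L)$, and on which every flow satisfies*

$$\rho=\Omega(\tau),\qquad \ell=\Omega(\sqrt{\tau L}),\qquad \overline\rho=\Omega(\tau^{3/2}L^{1/2}),\qquad \kappa=\Omega(\tau L).$$

*Every pairwise bound for this walk is $\Omega(\tau L)$. All implied constants are absolute.*

**Proof:** Replace each edge $\{s,t\}$ of $G_0$ by the following *gadget*. Take two complete binary trees with $k$ leaves each, and join corresponding leaves by disjoint paths of length $k$. Join one root to $s$ and the other to $t$ by single edges, called *stems*.

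The resulting graph has maximum degree three and $m=\Theta(nk^2)$ edges. Its lazy walk has $Q(e)=1/(4m)$ and $\pi(v)=\deg(v)/(2m)$, so $L=\Theta(\log n)$. Each gadget is the union of $k$ shortest $s$–$t$ paths, called *strands*. A strand has $k+2\log_2k+3\le4k$ vertices.

We first bound $t_{\rm rel}$. In this part of the proof edges are undirected. For a function $\psi$, let $\psi_e^2$ be its squared difference across $e$. Let $E_g$ be the sum of $\psi_e^2$ over a gadget $g$, and put $E=\sum_gE_g$. Let $q(e)$ be the fraction of the strands of its gadget that contain $e$. Along any strand $S$,

$$\sum_{e\in S}q(e)=2\Big(1+\frac12+\frac14+\dots+\frac1k\Big)+1<5.$$

By Cauchy–Schwarz, every vertex $v$ of $S$ satisfies

$$(\psi(v)-\psi(s))^2\le5A_S,\qquad\text{where } A_S=\sum_{e\in S}\psi_e^2/q(e).$$

The strands of $g$ have $\sum_SA_S=kE_g$. Averaging with $v=t$, and then summing over all strands and their vertices, gives

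$$(\psi(t)-\psi(s))^2\le5E_g,\qquad \sum_{v\in g}(\psi(v)-\psi(s))^2\le20k^2E_g.$$

Shift $\psi$ so that it sums to zero on the vertices of $G_0$. Then (10) gives $\sum_s\psi(s)^2\le5E/\alpha$. A gadget has at most $4k^2$ vertices and each $s$ lies in three gadgets, so

$$\sum_v\psi(v)^2\le40k^2E+24k^2\sum_s\psi(s)^2=O(k^2E).$$

The variance of $\psi$ is at most $\frac3{2m}\sum_v\psi(v)^2$, and its Dirichlet form is $E/(4m)$. Hence $t_{\rm rel}=O(k^2)$, and Proposition 1(ii) gives $\tau=O(k^2L)$.

We next bound flows from below. Assign each vertex to a gadget containing it, and let $r=\lfloor\frac12\log_5n\rfloor=\Theta(L)$. Call two vertices *far* if their gadgets are at distance more than $r$ in the line graph of $G_0$. That graph is 4-regular, so a ball of radius $r$ contains at most $5^r\le\sqrt n$ gadgets. Each gadget has measure $O(1/n)$. For large $n$, far pairs therefore carry total demand at least $1/2$.

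A path between a far pair crosses at least $r$ gadgets from end to end. It has length at least $kr$ and uses at least $r$ stems. Thus $\ell(f)\ge kr$, and summing over oriented stems gives

$$\sum_{e\text{ a stem}}f(e)\ge\frac r2,\qquad \sum_{e\text{ a stem}}\ \sum_{p\ni e}f(p)|p|\ge\frac{kr^2}2.$$

The $6n$ oriented stems have total capacity $O(k^{-2})$. It follows that $\rho(f)=\Omega(k^2L)$ and $\overline\rho(f)=\Omega(k^3L^2)$. By Proposition 3, every pairwise bound is at least $k^2r^2/2=\Omega(k^2L^2)$, and by (1) so is $\kappa(f)$.

Theorem 10 provides a flow with $\rho\le8\tau$, so $\tau=\Omega(k^2L)$. Substituting $\tau=\Theta(k^2L)$ into these lower bounds completes the proof. □

## References

[1] Ahuja, R.K., Magnanti, T.L. and Orlin, J.B. *Network Flows.* Prentice Hall, 1993.

[2] Aldous, D. and Fill, J.A. *Reversible Markov Chains and Random Walks on Graphs.* Unfinished monograph, 2002.

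[3] Benjamini, I., Duminil-Copin, H., Kozma, G. and Yadin, A. Disorder, entropy and harmonic functions. *Annals of Probability* **43** (2015).

[4] Carne, T.K. A transmutation formula for Markov chains. *Bulletin des Sciences Mathématiques* **109** (1985).

[5] Chen, X., Feng, W., Ju, Z., Miao, T., Yin, Y. and Zhang, X. Faster mixing of the Jerrum–Sinclair chain. Preprint, 2025.

[6] Chen, X., Guo, H., Vigoda, E. and Yang, X. An $\widetilde O(n^3)$-time FPRAS for the permanent. arXiv:2609.20717, 2026.

[7] Diaconis, P. and Stroock, D. Geometric bounds for eigenvalues of Markov chains. *Annals of Applied Probability* **1** (1991), pp. 36–61.

[8] Florescu, C., Kyng, R., Probst Gutenberg, M. and Sachdeva, S. Optimal electrical oblivious routing on expanders. arXiv:2406.07252, 2024.

[9] Guattery, S., Leighton, T. and Miller, G.L. The path resistance method for bounding the smallest nontrivial eigenvalue of a Laplacian. *Combinatorics, Probability & Computing* **8** (1999), pp. 441–460.

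[10] Guattery, S. and Miller, G.L. Graph embeddings and Laplacian eigenvalues. *SIAM Journal on Matrix Analysis and Applications* **21** (2000).

[11] Gurel-Gurevich, O., Nachmias, A. and Sachdeva, S. A tight bound on localization of electrical flows. Preprint, 2026.

[12] Hoory, S., Linial, N. and Wigderson, A. Expander graphs and their applications. *Bulletin of the American Mathematical Society* **43** (2006).

[13] Kahale, N. A semidefinite bound for mixing rates of Markov chains. *Random Structures & Algorithms* **11** (1997).

[14] Lawler, G. and Narayanan, H. Mixing times and $\ell_p$ bounds for oblivious routing. *Proceedings of ANALCO*, 2009.

[15] Levin, D.A. and Peres, Y. *Markov Chains and Mixing Times*, second edition. American Mathematical Society, 2017.

[16] Naor, A., Peres, Y., Schramm, O. and Sheffield, S. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Mathematical Journal* **134** (2006).

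[17] Sinclair, A. Improved bounds for mixing rates of Markov chains and multicommodity flow. *Combinatorics, Probability & Computing* **1** (1992), pp. 351–370.

[18] Valiant, L.G. and Brebner, G.J. Universal schemes for parallel communication. *Proceedings of the 13th ACM Symposium on Theory of Computing*, 1981.

[19] Varopoulos, N.Th. Long range estimates for Markov chains. *Bulletin des Sciences Mathématiques* **109** (1985).
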